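# Lipschitz constants of the Bregman proximal average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical proximal average of two $L$-Lipschitz convex functions is $L$-Lipschitz, whatever the norm. We find all pairs of a Legendre kernel and a norm for which the Bregman proximal average of Wang and Bauschke has this property. Apart from direct sums and explicit cases of dimension at most two, there are only two possibilities: the kernel is quadratic, or it is the Shannon entropy and the norm is a Kantorovich–Rubinstein norm. If the Lipschitz constant may grow by a fixed factor, then a closed convex set carries a suitable kernel if and only if it is a polyhedron. Every nonpolyhedral semialgebraic domain carries two Lipschitz convex functions whose average is not locally Lipschitz for any kernel.

## 1 Introduction

The proximal average of convex functions originates in [6] and was developed in [5]; see [8] for nonconvex functions and [15] for an algorithmic application to Lipschitz functions. Much of its theory concerns the properties that pass from the given functions to their average [3]. One of the simplest is a Lipschitz bound: by the range inclusion [3, Theorem 2.7], the proximal average of $L$-Lipschitz convex functions is $L$-Lipschitz, for every norm. Wang and Bauschke [14] replaced the energy by a Legendre function $\phi$ and studied the envelopes, convexity, duality and epi-limits of the resulting average. We ask whether their average still keeps Lipschitz constants. To our knowledge, this question has not been considered.

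The answer depends on both the kernel and the norm. Our main result lists all pairs for which it is positive. For a strictly convex norm in dimension at least two, only quadratic kernels qualify. In dimension at least three, the only indecomposable nonquadratic examples are the Shannon entropies of the simplex and of the orthant, and the norm must then be the optimal transport norm of a finite metric space. Thus a single inheritance property singles out entropy and the $1$-Wasserstein distance together. We also show that the weaker forms of the property are governed by the polyhedrality of $\operatorname{dom}\phi$.

The closest earlier work comes from statistics. What we call a flat direction is, for exponential families, a special case of the affine dual foliations of Barndorff-Nielsen and Blæsild [2]. Our problem is to determine when a spanning set of such foliations can coexist. In the plane this leads to the differential equations of the diagonal exponential families of Bar-Lev et al. [1]. Polyhedral domains also arise in a theorem of Pauwels [10], which concerns a different property, the boundary continuity of the Bregman distance.

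**Outline of the paper.** Section 2 translates the question into a geometric condition on $\nabla\phi$. Section 3 determines how two flat directions can interact. The classification is proved in Section 4, together with its counterpart for functions that are both convex and Lipschitz. Section 5 treats the growth of Lipschitz constants and the loss of Lipschitz continuity.

**Notation and standing assumptions.** We follow [11] for convex analysis. The Euclidean norm on $\mathbb R^n$ is $|\cdot|$, while $\|\cdot\|$ is an arbitrary norm, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. A *kernel* is a proper lower semicontinuous convex function $\phi$ that satisfies the following conditions, which are those imposed in [14].

- **A1** $\phi$ is of Legendre type.
- **A2** $\phi$ is $1$-coercive.
- **A3** $C:=\operatorname{dom}\phi$ is closed, $\phi$ is continuous on $C$, and $\phi$ is $C^2$ on $U:=\operatorname{int}C$ with positive definite Hessian $H:=\nabla^2\phi$.

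We put $\psi:=\phi^*$. Then $\nabla\phi\colon U\to\mathbb R^n$ is a $C^1$ diffeomorphism with inverse $\nabla\psi$. A function is called *$L$-Lipschitz* if it is finite and $L$-Lipschitz on $C$ with respect to $\|\cdot\|$. Its values outside $C$ play no role.

**Definition 1.1** ([14]). For $\lambda>0$ and $\alpha\in\,]0,1[$, the *Bregman proximal average* of Lipschitz functions $f_1,f_2$ is
$$
\mathcal P^\phi_\lambda(f_1,f_2,\alpha):=\Big[\alpha\big(f_1+\tfrac1\lambda\phi\big)^*+(1-\alpha)\big(f_2+\tfrac1\lambda\phi\big)^*\Big]^*-\tfrac1\lambda\phi\quad\text{on }C .
$$

**Definition 1.2.** The kernel $\phi$ *preserves Lipschitz constants up to the factor* $c\ge1$ if $\mathcal P^\phi_\lambda(f_1,f_2,\alpha)$ is $cL$-Lipschitz for all $L,\lambda>0$, all $\alpha\in\,]0,1[$ and all $L$-Lipschitz $f_1,f_2$. If this holds with $c=1$, the pair $(\phi,\|\cdot\|)$ is *compatible*.

Since $\mathcal P^\phi_\lambda(f_1,f_2,\alpha)=\lambda^{-1}\mathcal P^\phi_1(\lambda f_1,\lambda f_2,\alpha)$, it suffices to test $\lambda=1$.

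**Example 1.3.** Let $\phi(x)=\sum_{i=1}^2(x_i\ln x_i-x_i)$ and $f_i(x)=-x_i$. From $\psi(u)=e^{u_1}+e^{u_2}$ one computes
$$
\mathcal P^\phi_\lambda(f_1,f_2,\tfrac12)(x)=-c_\lambda(x_1+x_2),\qquad c_\lambda=\frac1\lambda\ln\frac{1+e^\lambda}{2}<1 .
$$
Both $f_i$ are $1$-Lipschitz for the $\ell^1$ norm and for the Euclidean norm. The average keeps the first bound, but its Euclidean Lipschitz constant tends to $\sqrt2$ as $\lambda\to\infty$.

## 2 Auxiliary results on mirror balls and flat directions

### 2.1 Mirror balls

**Fact 2.1** ([14, Theorem 3.3]). *Let $f_1,f_2$ be Lipschitz and $P=\mathcal P^\phi_\lambda(f_1,f_2,\alpha)$. Then $P+\phi/\lambda$ is a lower semicontinuous convex function with domain $C$. If $f_1,f_2$ are convex and $\alpha=\frac12$, then*
$$
P(x)=\min_{k:\ x\pm k\in C}\Big\{\frac{f_1(x+k)+f_2(x-k)}2+\frac1\lambda J(x,k)\Big\},\tag{1}
$$
*where $J(x,k):=\frac12\phi(x+k)+\frac12\phi(x-k)-\phi(x)\ge0$.*

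For $u\in\mathbb R^n$ and $r>0$, the *mirror ball* is the compact set
$$
\Omega(u,r):=\{x\in U:\ \|\nabla\phi(x)-u\|_*\le r\}.
$$

**Lemma 2.2.** *Let $c\ge1$.*

(i) *If $\operatorname{conv}\Omega(u,r)\subseteq\Omega(u,cr)$ for all $u,r$, then $\phi$ preserves Lipschitz constants up to the factor $c$.*

(ii) *Suppose that, for all $L>0$, the average $\mathcal P_1^\phi(f_1,f_2,\frac12)$ of any two linear $L$-Lipschitz functions is $cL$-Lipschitz. Then the midpoint of any two points of $\Omega(u,r)$ lies in $\Omega(u,cr)$.*

*Proof.* (i): Let $\lambda=1$ and let $f_1,f_2$ be $L$-Lipschitz. Put $g_i=f_i+\phi$ and $h=\alpha g_1^*+(1-\alpha)g_2^*$, so that the average is $P=h^*-\phi$. By $1$-coercivity, the supremum defining $g_i^*$ can locally be taken over a fixed compact subset of $C$. The rule for the subdifferential of a maximum therefore gives
$$
\partial g_i^*(u)=\operatorname{conv}\operatorname{argmin}\big(g_i-\langle u,\cdot\rangle\big).
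$$
A minimizer $y$ of $g_i-\langle u,\cdot\rangle$ also minimizes the convex function $\phi-\langle u,\cdot\rangle+L\|\cdot-y\|$. By the sum rule and essential smoothness, $y\in\Omega(u,L)$. Hence $\partial h(u)\subseteq\operatorname{conv}\Omega(u,L)\subseteq\Omega(u,cL)$.

If $x\in U$ and $u\in\partial h^*(x)$, then $x\in\partial h(u)$, so $\|u-\nabla\phi(x)\|_*\le cL$. Thus $P$, which is locally Lipschitz on $U$, satisfies $\|\nabla P\|_*\le cL$ almost everywhere, and it is $cL$-Lipschitz on $U$. The bound extends to $C$ because $h^*$ and $\phi$ are continuous along segments of $C$.

(ii): Let $x_1,x_2\in\Omega(u,r)$ have midpoint $\bar x$. Take $f_i=\langle p_i,\cdot\rangle$ with $p_i=u-\nabla\phi(x_i)$; these functions are $r$-Lipschitz. Now $h=\frac12\psi(\cdot-p_1)+\frac12\psi(\cdot-p_2)$ has positive definite Hessian, and $\nabla h(u)=\bar x$. So $P=h^*-\phi$ is $C^2$ near $\bar x$, with
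$$
\nabla P(\bar x)=u-\nabla\phi(\bar x),\qquad
\nabla^2P(\bar x)=\big(\tfrac12H(x_1)^{-1}+\tfrac12H(x_2)^{-1}\big)^{-1}-H(\bar x).\tag{2}
$$
The first identity gives $\bar x\in\Omega(u,cr)$. ∎

### 2.2 Flat directions

For $v,w\in\mathbb R^n$ and $x\in U$, write
$$
t_v(x):=\langle\nabla\phi(x),v\rangle,\qquad H_{vw}(x):=\langle H(x)v,w\rangle .
$$

**Definition 2.3.** A vector $v\neq0$ is *flat* if every level set of $t_v$ is convex.

A continuous function on an interval is monotone exactly when its level sets are intervals. Hence $v$ is flat if and only if both $t_v$ and $-t_v$ are quasiconvex.

**Proposition 2.4.** *The following are equivalent:*

(i) *$(\phi,\|\cdot\|)$ is compatible.*

(ii) *For all $L>0$, the average $\mathcal P_1^\phi(f_1,f_2,\frac12)$ of any two linear $L$-Lipschitz functions is $L$-Lipschitz.*

(iii) *Every mirror ball is convex.*

(iv) *Every extreme point of $B$ is flat.*

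*Proof.* (i)⇒(ii) is trivial, and Lemma 2.2 yields (ii)⇒(iii)⇒(i).

(iv)⇒(iii): $\Omega(u,r)$ is the intersection of the convex sets $\{|t_v-\langle u,v\rangle|\le r\}$ over the extreme points $v$ of $B$.

(iii)⇒(iv): Let $v\in B$ be exposed by $p$. Then $\|\cdot\|_*$ is differentiable at $p$ with gradient $v$, so
$$
t_v(x)=\lim_{r\to\infty}\big(\|\nabla\phi(x)+rp\|_*-r\|p\|_*\big).
$$
Thus $t_v$ is a pointwise limit of quasiconvex functions, and is quasiconvex. By Straszewicz's theorem [11, Theorem 18.6], the same holds for every extreme point $v$. Finally, $-v$ is extreme whenever $v$ is. ∎

Let $\mathcal A$ be the space of affine functions on $\mathbb R^n$. For $\ell\in\mathcal A$, put $\ell[v]:=\langle\nabla\ell,v\rangle$.

**Lemma 2.5.** *Let $v$ be flat. There is a $C^1$ curve $Z_v\colon\mathbb R\to\mathcal A$ such that $\{t_v=s\}=U\cap\{Z_v(s)=0\}$ for every $s$. Whenever $t_v(x)=s$,*
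$$
\nabla Z_v(s)=\frac{H(x)v}{H_{vv}(x)},\qquad Z_v'(s)(x)=-\frac1{H_{vv}(x)} .\tag{3}
$$

*Proof.* The set $\{t_v=s\}$ is the image of a hyperplane under $\nabla\psi$, so it is a nonempty $C^1$ hypersurface. Being convex, it is a relatively open subset of a hyperplane. Being closed in $U$, it is the whole intersection of that hyperplane with $U$. The normal $H(x)v$ is not orthogonal to $v$, so there is a unique $Z_v(s)\in\mathcal A$ that vanishes on the hyperplane and has $Z_v(s)[v]=1$.

Given $s_0$, choose affinely independent points $\nabla\psi(u_1),\dots,\nabla\psi(u_n)$ in $\{t_v=s_0\}$. For $s$ near $s_0$, the function $Z_v(s)$ is determined by its normalization and by vanishing at the points $\nabla\psi(u_j+(s-s_0)v/|v|^2)$. This is a nonsingular linear system with $C^1$ coefficients, so $Z_v$ is $C^1$.

Differentiating $Z_v(t_v(x))(x)=0$ gives $\nabla Z_v(s)+Z_v'(s)(x)\,H(x)v=0$. Taking the inner product with $v$ yields (3). ∎

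We set $E_v:=\operatorname{span}Z_v(\mathbb R)$. This space contains the independent functions $Z_v(s)$ and $Z_v'(s)$, so $\dim E_v\ge2$.

**Lemma 2.6.** *Let $\ell_0,\dots,\ell_k\in\mathcal A$ be pairwise nonproportional and positive on $U$. Then the functions $1/\ell_i$ are linearly independent on $U$. If $\sum\gamma_i=0$ and $\sum\gamma_i\ln\ell_i$ is a rational function on $U$, then all $\gamma_i$ vanish.*

*Proof.* At most one $\ell_i$ is constant. On a generic line meeting $U$, the others have distinct zeros. Comparing poles proves the first claim. For the second, the derivative of $\sum\gamma_i\ln\ell_i$ along the line has residue $\gamma_i$ at the zero of $\ell_i$, whereas all residues of the derivative of a rational function vanish. ∎

## 3 Pairs of flat directions

Let $v,w$ be flat and linearly independent. By (3), the sign of $H_{vw}(x)$ is a function of $t_v(x)$ alone, and also of $t_w(x)$ alone. Since $(t_v,t_w)$ maps $U$ onto $\mathbb R^2$, the function $H_{vw}$ vanishes either everywhere or nowhere. In the second case we call $v$ and $w$ *linked*.

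Throughout this section $v,w$ are linked, and
$$
X(s):=\frac{Z_v(s)}{Z_v(s)[w]},\qquad Y(t):=\frac{Z_w(t)}{Z_w(t)[v]} .
$$
If $t_v(x)=s$ and $t_w(x)=t$, then $X(s)$ and $Y(t)$ vanish at $x$, and (3) gives
$$
\nabla X(s)=\frac{H(x)v}{H_{vw}(x)},\quad\nabla Y(t)=\frac{H(x)w}{H_{vw}(x)},\quad X'(s)(x)=Y'(t)(x)=-\frac1{H_{vw}(x)} .\tag{4}
$$
These points $x$ form a nonempty relatively open subset of the affine subspace $\{X(s)=Y(t)=0\}$. Consequently,
$$
(\forall s,t\in\mathbb R)\qquad X'(s)-Y'(t)\in\operatorname{span}\{X(s),Y(t)\}.\tag{5}
$$
By (4), each of the triples $X(s),Y(t),X'(s)$ and $X(s),Y(t),Y'(t)$ is linearly independent.

We shall repeatedly use the following observation, applied in quotients of $\mathcal A$: a nowhere vanishing $C^1$ curve whose derivative is always a multiple of the curve itself stays on one line through the origin.

**Lemma 3.1.**

(i) *$\dim(E_v+E_w)=3$.*

(ii) *If $\dim E_w=2$, then $\dim E_v=2$, and $m:=1/H_{vw}$ is an affine function that belongs to $E_v\cap E_w$.*

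(iii) *In the situation of (ii), there are $a,b\in\mathcal A$ such that either*
$$
m[v]=m[w]=0,\qquad t_v=\frac am,\qquad t_w=\frac bm,\tag{6}
$$
*or*
$$
m[v]\,m[w]\neq0,\qquad t_v=\frac1{m[w]}\ln\frac ma,\qquad t_w=\frac1{m[v]}\ln\frac mb .\tag{7}
$$

*Proof.* (i): By (5), the two triples above span the same three-dimensional space $E(s,t)$. Fix $t$ and apply the observation to $X$ modulo $\operatorname{span}\{Y(t),Y'(t)\}$. This shows that $E(s,t)$ does not depend on $s$. By symmetry it does not depend on $t$, so it equals $E_v+E_w$.

(ii): Here $E_w=\operatorname{span}\{Y(t),Y'(t)\}$ for every $t$, and $X(s)\notin E_w$. By (5), there is a unique $\beta(s)$ with $\mu(s):=X'(s)-\beta(s)X(s)\in E_w$, and then $\mu(s)-Y'(t)\in\mathbb RY(t)$ for every $t$. Hence
$$
\mu(s)-\mu(0)\in\bigcap_t\mathbb RY(t)=\{0\}.
$$
So $\mu$ is a fixed element of $E_v\cap E_w$. The observation, applied modulo $\mu$, gives $E_v=\operatorname{span}\{X(0),\mu\}$. Evaluating $\mu=X'(s)-\beta(s)X(s)$ at a point $x$ with $t_v(x)=s$, we obtain $\mu=-1/H_{vw}$ from (4).

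(iii): Complete $m$ to a basis $m,a$ of $E_v$. Since $m$ has no zero in $U$, the coefficient of $a$ in $X(s)$ is never zero. Therefore $a/m=z(t_v)$ for a nonconstant $C^1$ function $z$. Differentiate this identity in the direction $w$ and use $\partial_wt_v=1/m$ to get
$$
z'=a[w]-m[w]z .
$$
After replacing $a$ by a suitable combination of $a$ and $m$, we have $z(s)=s$ if $m[w]=0$, and $z(s)=e^{-m[w]s}$ otherwise. The same argument applies to $t_w$.

It remains to exclude the mixed case. If $m[w]=0$, then $H_{vv}=(a[v]-m[v]t_v)/m$. As $H_{vv}$ has no zero and $t_v$ takes all real values, $m[v]=0$. The converse follows by symmetry. ∎

The alternative $\dim E_v=\dim E_w=3$ is realized by two families of planar kernels.

**Example 3.2.** Consider
$$
\psi(s,t)=\kappa\ln\big(1+e^s+e^t+\theta e^{s+t}\big),\qquad\kappa,\theta>0,\ \theta\ne1,\tag{8}
$$
$$
\psi(s,t)=e^s+e^t+\theta e^{s+t},\qquad\theta>0.\tag{9}
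$$
Up to normalization, these are the cumulant functions of two correlated Bernoulli variables and of the bivariate Poisson law. They are finite and smooth with positive definite Hessians, so $\phi=\psi^*$ satisfies A1 and A2.

The recession function of $\psi$ shows that $\operatorname{cl}\operatorname{dom}\phi$ is $[0,\kappa]^2$ for (8) and $\mathbb R^2_+$ for (9). The respective bounds $\psi\ge\kappa\max\{0,s,t,s+t\}-\mathrm{const}$ and $\psi\ge e^s+e^t$ show that $\phi$ is finite on these sets. By [11, Theorem 10.2], A3 holds.

For fixed $s$, we have $\nabla\psi(s,t)=(a+e^tb)/(a'+e^tb')$ with vectors $a,b$ and scalars $a'>0$, $b'\ge0$. As $t$ varies, this traces a segment or a half-line. So $e_1$ is flat, and by symmetry so is $e_2$. They are linked because $\psi_{st}\neq0$.

**Proposition 3.3.** *Let $n=2$ and $\dim E_v=3$. After an affine change of variables that makes $v,w$ parallel to the coordinate axes, and after adding an affine function to $\phi$, the conjugate $\psi$ is given by (8) or (9).*

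*Proof.* Choose coordinates with $v=e_1$ and $w=e_2$, so that $x=\nabla\psi(s,t)$. Identify $\xi\in\mathbb R^3$ with the affine function $\xi_1x_1+\xi_2x_2-\xi_3$. By (4),
$$
X=(h(s),1,\ast),\qquad Y=(1,k(t),\ast),\qquad h=\frac{H_{11}}{H_{12}}=-\frac{\psi_{tt}}{\psi_{st}},\quad k=\frac{H_{22}}{H_{12}}=-\frac{\psi_{ss}}{\psi_{st}} .
$$
Both curves span $\mathbb R^3$, by Lemma 3.1(ii). In particular, neither $h$ nor $k$ is constant.

*Step 1: both curves lie on one conic.* Relation (5) says that
$$
\langle X\times X',Y\rangle+\langle X,Y\times Y'\rangle=0 .
$$
Choose a basis $X(s_1),X(s_2),X(s_3)$ and define a matrix $M$ by $MX(s_j)=X(s_j)\times X'(s_j)$. The relation gives $Y\times Y'=-M^\top Y$ for all $t$. Since $Y$ spans $\mathbb R^3$, it then gives $X\times X'=MX$ for all $s$. In particular,
$$
\langle MX,X\rangle=\langle MY,Y\rangle=0 .
$$

We claim that $M$ is symmetric. Write $(M-M^\top)\xi=\omega\times\xi$. We have $\langle MX,X'\rangle=0$, and differentiating $\langle MX,X\rangle=0$ gives $\langle M^\top X,X'\rangle=0$. Thus $\omega\in\operatorname{span}\{X(s),X'(s)\}$. Likewise $\omega\in\operatorname{span}\{Y(t),Y'(t)\}$, and this plane does not contain $X(s)$. If $\omega\ne0$, then $X(s)$ and $\omega$ are independent and their span contains $X'(s)$. The observation, applied modulo $\omega$, would confine $X$ to a plane. Hence $\omega=0$.

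*Step 2: two Riccati equations.* Put $T_1=(1,0,x_1)$ and $T_2=(0,1,x_2)$. Then $X=hT_1+T_2$, $Y=T_1+kT_2$, and $\det(T_1,T_2,\xi)=-\xi(x)$. By (4),
$$
\langle MX,Y\rangle=-\det(X,Y,X')=-\frac{hk-1}{H_{12}} .
$$
Since $hk-1=\det H/H_{12}^2>0$ and $T_1=(kX-Y)/(hk-1)$, Step 1 yields
$$
\langle MT_1,T_1\rangle=\frac{2k}{(hk-1)H_{12}}=\frac{2H_{22}}{\det H}=2\psi_{ss}.
$$
In the same way, $\langle MT_2,T_2\rangle=2\psi_{tt}$. Therefore
$$
\psi_{ss}=q_1(\psi_s),\qquad\psi_{tt}=q_2(\psi_t),\tag{10}
$$
where $q_1,q_2$ are polynomials of degree at most two with the same quadratic coefficient $\eta=M_{33}/2$. Equations of this form define the diagonal exponential families of [1]. Our $\psi$ is not assumed to be a cumulant function, so we solve them directly.

*Step 3: integration.* If $\eta>0$, every solution of $y'=q_1(y)$ with $y'>0$ blows up in finite forward or backward time. This is impossible for $\psi_s(\cdot,t)$, so $\eta\le0$. Translating the coordinate $x_i$ translates the roots of $q_i$. Multiplying $x_i$ by $c\ne0$ replaces $q_i(y)$ by $c^2q_i(y/c)$.

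Suppose $\eta=-1/\kappa<0$. Each $q_i$ is positive somewhere, so it has two real roots, and we may arrange that $q_i(y)=y-y^2/\kappa$. Then $W=e^{\psi/\kappa}$ satisfies $W_{ss}=W_s$ and $W_{tt}=W_t$, whence
$$
W=c_{00}+c_{10}e^s+c_{01}e^t+c_{11}e^{s+t}.\tag{11}
$$
Positivity of $W$ gives $c_{ij}\ge0$. Strict convexity of $\psi$ allows at most one coefficient to vanish. If one did, reflections of the coordinates would reduce us to $c_{11}=0$. The level lines of $t_v$ would then be $c_{00}x_1=c_{10}e^s(\kappa-x_1-x_2)$, contradicting $\dim E_v=3$. So all $c_{ij}$ are positive. Translating $(s,t)$ and adding a constant gives (8), and $\theta\ne1$ because $v,w$ are linked.

Suppose $\eta=0$. If $q_1$ were constant, then $\psi=q_1s^2/2+s\,b(t)+a(t)$. The inequality $\psi_{tt}>0$ would force $b''=0$, making $k$ constant. So $q_1$, and likewise $q_2$, has degree one, and we may arrange that $q_i(y)=y$. Now $\psi$ itself has the form (11). Convexity gives $c_{10},c_{01},c_{11}\ge0$, and $c_{11}\ne0$ because $v,w$ are linked. Also $c_{10}\ne0$ and $c_{01}\ne0$, since otherwise $k\equiv-1$ or $h\equiv-1$. Translating $(s,t)$ and adding a constant gives (9). ∎

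## 4 When does the average preserve Lipschitz constants?

Two pairs $(\phi,\|\cdot\|)$ are *equivalent* if they differ by an invertible affine change of variables, whose linear part transports the norm, and by the addition of an affine function to the kernel. The *direct sum* of pairs $(\phi_j,\|\cdot\|_j)$ consists of the kernel $\sum_j\phi_j(x_j)$ and the $\ell^1$-sum $\sum_j\|x_j\|_j$ of the norms. By Proposition 2.4(iv), equivalence preserves compatibility.

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and put $e_0:=0$. The *Kantorovich–Rubinstein norm* of a metric $\rho$ on $\{0,\dots,d\}$ is the norm with unit ball
$$
\operatorname{conv}\{(e_i-e_j)/\rho(i,j):\ i\ne j\}.
$$
When $x$ is read as the probability vector $(1-\sum_ix_i,x_1,\dots,x_d)$, this norm induces the $1$-Wasserstein distance for $\rho$. A norm is of this kind if and only if every extreme point of its unit ball is a multiple of some $e_i-e_j$; for the "if" part, take $\rho(i,j)=\|e_i-e_j\|$.

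We can now answer our question.

**Theorem 4.1 (classification of compatible pairs).** *Let A1–A3 hold. The pair $(\phi,\|\cdot\|)$ is compatible if and only if it is equivalent to a direct sum of pairs of the following types:*

(I) *any kernel and any norm on $\mathbb R$;*

(II) *the energy $\frac12|x|^2$ on $\mathbb R^d$, with any norm;*

(III) *one of the two entropies*
$$
\sum_{i=1}^dx_i\ln x_i\quad\text{or}\quad\kappa\sum_{i=0}^dx_i\ln x_i\qquad\Big(\kappa>0,\ \ x_0:=1-\sum_{i=1}^dx_i\Big),
$$
*on the orthant and the simplex respectively, with a Kantorovich–Rubinstein norm on $\mathbb R^d$;*

(IV) *the conjugate of (8) or (9), with a norm $a|x_1|+b|x_2|$, where $a,b>0$.*

*Proof.* We use Proposition 2.4(iv) in both directions.

*Sufficiency.* In types (I) and (II), every nonzero vector is flat. In type (III), $t_{e_i-e_j}=\kappa\ln(x_i/x_j)+\mathrm{const}$, where $\kappa=1$ and $x_0=1$ for the orthant. So $e_i-e_j$ is flat. Type (IV) is covered by Example 3.2. The extreme points of the unit ball of a direct sum are those of the summands, and they remain flat.

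*Necessity.* Let $R$ be the set of extreme points of $B$, all of which are flat. Make $R$ a graph by joining $v$ and $w$ when they are linked or opposite.

*Step 1: splitting.* If $v,w$ lie in different components, then $H_{vw}\equiv0$. So the spans $V_j$ of the components are pairwise orthogonal for each of the inner products $H(x)$, and $\mathbb R^n=\bigoplus_jV_j$. Since $B=\operatorname{conv}R$, the norm is the $\ell^1$-sum of its restrictions to the $V_j$.

In adapted coordinates $H$ is block diagonal, and hence $\nabla^2\psi$ is block diagonal on all of $\mathbb R^n$. Thus $\psi$ and $\phi$ are separable sums. Each summand of $\phi$ is, up to a constant and a translation, the restriction of $\phi$ to an affine subspace meeting $U$, so it is a kernel.

We may therefore assume that $R$ is connected. If $n=1$, we have type (I). Let $n\ge2$. Then every $v\in R$ is linked to some element of $R$, and $\dim E_v\in\{2,3\}$ by Lemma 3.1(i).

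*Step 2: the exceptional case.* Suppose $\dim E_v=3$ for some $v\in R$, and let $w\in R$ be linked to $v$. By Lemma 3.1, $E_v=E_w=:E$.

Let $z\in R\setminus\operatorname{span}\{v,w\}$. If $z$ were linked to $v$ or $w$, Lemma 3.1(i) would give $E_z\subseteq E$. For $x\in U$, the functions $Z_v(t_v(x))$, $Z_w(t_w(x))$ and $Z_z(t_z(x))$ have independent gradients by (3), so they would form a basis of $E$. All three vanish at $x$, whereas $Z_v'(t_v(x))\in E$ does not. This contradiction shows that $z$ is $H$-orthogonal to $\operatorname{span}\{v,w\}$. As $R$ is connected, no such $z$ exists, and $n=2$.

By Proposition 3.3, the kernel is as in (IV), and $C$ is a parallelogram or a quadrant whose edge directions are $v$ and $w$. Any $z\in R\setminus\{\pm v,\pm w\}$ would be linked to $v$ or $w$. Applying Proposition 3.3 to that pair would make $z$ a third edge direction of $C$. Hence $R=\{\pm v,\pm w\}$, and we have type (IV).

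From now on, $\dim E_v=2$ for all $v\in R$. By Lemma 2.6, no $t_v$ has both of the forms (6) and (7). By connectedness, either all linked pairs in $R$ satisfy (6), or all satisfy (7).

*Step 3: the rational case.* Assume (6). A nonconstant quotient of affine functions determines its denominator up to a scalar. By connectedness, all linked pairs have the same $m$ up to a scalar. Then $m[v]=0$ for all $v\in R$, so $m$ is constant. Hence $\nabla\phi$ is affine on $U$. Since it maps $U$ bijectively onto $\mathbb R^n$, we get $U=\mathbb R^n$ and type (II).

*Step 4: the logarithmic case.* Assume (7). For $v\in R$, the function $t_v$ is a nonzero multiple of $\ln(a_v/b_v)$, where $a_v,b_v\in\mathcal A$ are nonproportional and positive on $U$. By Lemma 2.6, these two functions are unique up to order and scalars. By (7), linked vectors share one of them.

There is a basis $v_1,\dots,v_n$ in $R$ such that each $v_k$ with $k\geq2$ is linked to an earlier vector. Indeed, if $v_1,\dots,v_k$ span a proper subspace $V$, connectedness provides $z\in R\setminus V$ that is not $H$-orthogonal to $V$, and $z$ is then linked to some $v_j$.

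Thus $t_{v_1},\dots,t_{v_n}$ involve at most $n+1$ pairwise nonproportional affine functions $\ell_0,\dots,\ell_N$, all positive on $U$. For suitable vectors $u_0,c_0,\dots,c_N$,
$$
\nabla\phi=u_0+\sum_{i=0}^Nc_i\ln\ell_i,\qquad\sum_{i=0}^Nc_i=0.\tag{12}
$$
Because $\nabla\phi$ is onto, $N=n$, the $c_i$ span $\mathbb R^n$, and
$$
(\ell_1/\ell_0,\dots,\ell_n/\ell_0)\text{ maps }U\text{ onto }\,]0,\infty[^n.\tag{13}
$$
In particular, $\ell_0,\dots,\ell_n$ is a basis of $\mathcal A$. Moreover, $\sum c_i=0$ is the only linear relation among the $c_i$, up to a scalar.

The matrix $H=\sum_ic_i(\nabla\ell_i)^\top/\ell_i$ is symmetric. By Lemma 2.6, each $c_i(\nabla\ell_i)^\top$ is symmetric, so $\nabla\ell_i=\varepsilon_ic_i$ for some $\varepsilon_i\in\mathbb R$. Write $1=\sum_i\beta_i\ell_i$. By (13), all $\beta_i$ are nonnegative. Taking gradients gives $\sum_i\beta_i\varepsilon_ic_i=0$, so the products $\beta_i\varepsilon_i$ have a common value $\varepsilon$.

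If $\varepsilon\ne0$, put $x_i:=\beta_i\ell_i$. Then $\sum_{i=0}^nx_i=1$ and $\nabla x_i=\varepsilon c_i$. By (12) and (13), $U$ is the open simplex, and $\phi$ equals $\kappa\sum_{i=0}^nx_i\ln x_i$ plus an affine function, with $\kappa=1/\varepsilon$. Convexity gives $\kappa>0$.

If $\varepsilon=0$, then some $\ell_i$ is constant, because some $\beta_i$ is positive. Relabel it as $\ell_0$. Positive definiteness of $H=\sum_{i\ge1}\varepsilon_ic_ic_i^\top/\ell_i$ gives $\varepsilon_i>0$ for $i\ge1$. Put $x_i:=\ell_i/\varepsilon_i$ for $i\ge1$. Then $U$ is the open orthant, and $\phi$ equals $\sum_{i=1}^nx_i\ln x_i$ plus an affine function.

In either case, use $x_1,\dots,x_n$ as coordinates, and let $v=(\nu_1,\dots,\nu_n)\in R$. By (12), the coefficients of $\ln\ell_0,\dots,\ln\ell_n$ in $t_v$ are proportional to $(-\sum_i\nu_i,\nu_1,\dots,\nu_n)$. By Lemma 2.6, exactly two of them are nonzero. So $v$ is a multiple of some $e_i-e_j$, and we have type (III). ∎

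**Corollary 4.2.** *Let $n\ge2$, and suppose that $\|\cdot\|$ is not a nontrivial $\ell^1$-sum. Then $(\phi,\|\cdot\|)$ is compatible if and only if $\phi$ is quadratic or the pair is equivalent to one of type (III). For a strictly convex norm, only quadratic kernels are compatible.*

*Proof.* There is a single summand in Theorem 4.1, and it is not of type (I) or (IV). A strictly convex norm is neither polyhedral nor a nontrivial $\ell^1$-sum. ∎

**Remark 4.3.** By Proposition 2.4, Theorem 4.1 also lists the distances $\|\nabla\phi(x)-\nabla\phi(y)\|_*$ whose balls are all convex. Type (III) contains two classical instances [9]: Hilbert's metric on the simplex, for the discrete metric $\rho$, and Thompson's metric on the orthant, for the $\ell^1$ norm.

The exceptional kernels disappear if convexity must be inherited as well.

**Corollary 4.4.** *The class of convex $L$-Lipschitz functions is closed under all Bregman proximal averages, for every $L>0$, if and only if $(\phi,\|\cdot\|)$ is equivalent to a direct sum of pairs of type (II), of type (III), and of type (I) with $1/\phi''$ concave.*

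*Proof.* Suppose that these classes are closed. Linear functions are convex, so the pair is compatible by Proposition 2.4. The second identity in (2) shows that $H^{-1}$ is midpoint concave, hence concave, in the positive semidefinite order. (This is the condition of Bauschke and Borwein [4] for joint convexity of the Bregman distance.) The same then holds in each summand, which gives the restriction on type (I).

In type (IV), $H^{-1}$ has diagonal entries $q(x_1),q(x_2)$, where $q(y)=y-y^2/\kappa$ on $]0,\kappa[$ or $q(y)=y$ on $]0,\infty[$. Its off-diagonal entry $b$ is nonzero. For fixed $x_2$, the second differences of $H^{-1}$ in $x_1$ are negative semidefinite and have a zero diagonal entry. So $b$ is affine in $x_1$. The bound $b^2\le q(x_1)q(x_2)$ then forces $b=0$, a contradiction.

Conversely, by [14, Theorem 4.5], the average of convex Lipschitz functions is convex whenever $S_\phi(x,y)=\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$ is convex on $U\times U$. For a kernel on $\mathbb R$ with $\sigma=1/\phi''$ concave,
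$$
S_\phi(x,y)=\int_0^1\frac{(x-y)^2}{\sigma(y+\tau(x-y))}\,d\tau
$$
is convex. The kernels in (II) and (III) are sums of such kernels composed with affine functions. Hence $S_\phi$ is convex, and Theorem 4.1 supplies the Lipschitz bound. ∎

## 5 Polyhedral and curved domains

We now allow the Lipschitz constant to grow. The resulting properties do not depend on the norm. In this section, $C$ is a closed convex set with nonempty interior $U$.

**Fact 5.1** ([12, 13]). *If $A\in\mathbb R^{m\times n}$ has rank $n$, then the matrices $DA(A^\top DA)^{-1}$ are bounded uniformly over all positive definite diagonal matrices $D$.*

**Theorem 5.2 (preservation up to a factor).** *There is a kernel with domain $C$ that preserves Lipschitz constants up to some factor if and only if $C$ is a polyhedron.*

*Proof.* Suppose that $\phi$ is such a kernel, with factor $c$ for the Euclidean norm, and that $C\ne\mathbb R^n$. Iterating Lemma 2.2(ii), we see that the mean of $2^n$ points of $\Omega(u,r)$ lies in $\Omega(u,c^nr)$.

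Put $\delta=1/(2c^n)$. The boundary points $y$ with a unique outer unit normal $\nu(y)$ are dense in the boundary of $C$. For a unit vector $\xi$, let $S_\xi$ consist of those with $|\nu(y)-\xi|<\delta$. We claim that $\operatorname{conv}S_\xi$ does not meet $U$.

Take $y_1,\dots,y_{2^n}\in S_\xi$, with repetitions allowed, and fix $x_0\in U$. By essential smoothness, for large $r$ there are points $x_j(r)\in[x_0,y_j[$ with $|\nabla\phi(x_j(r))|=r$, and $x_j(r)\to y_j$ as $r\to\infty$. The inequality
$$
(\forall z\in C)\qquad\langle\nabla\phi(x_j(r)),z-x_j(r)\rangle\le\phi(z)-\inf\phi
$$
shows that $\nabla\phi(x_j(r))/r\to\nu(y_j)$. Hence eventually $x_j(r)\in\Omega(r\xi,\delta r)$. The mean $\bar x(r)$ of these points then lies in $\Omega(r\xi,r/2)$, so $|\nabla\phi(\bar x(r))|\to\infty$. Therefore the mean of the $y_j$ is not in $U$.

If some convex combination of the $y_j$ were in $U$, their mean would be in $U$ too. Since $2^n\ge n+1$, Carathéodory's theorem proves the claim.

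By separation, each nonempty $S_\xi$ lies in a supporting hyperplane of $C$. Finitely many balls of radius $\delta$ cover the unit sphere, so finitely many supporting hyperplanes cover the boundary of $C$. The segment from $x_0$ to any point outside $C$ crosses one of them. Thus $C$ is the intersection of the corresponding half-spaces.

Conversely, let $C$ be a polyhedron. We verify the hypothesis of Lemma 2.2(i). It holds for the energy, and it passes to direct sums, whose mirror balls are products. After splitting off the lineality space, we may therefore assume that $C=\{\ell_1\ge0,\dots,\ell_m\ge0\}$, where the $\ell_i\in\mathcal A$ are nonconstant and the matrix $A$ with rows $\nabla\ell_i$ has rank $n$.

Then $\phi=\sum_i(\ell_i\ln\ell_i-\ell_i)$ is a kernel with domain $C$. Writing $\ln\ell=(\ln\ell_i)_i$ and $D=\operatorname{diag}(1/\ell_i)$, we have $\nabla\phi=A^\top\ln\ell$ and $H=A^\top DA$. The Jacobian of $u\mapsto\ln\ell(\nabla\psi(u))$ is $DA(A^\top DA)^{-1}$. By Fact 5.1, there is a constant $c_1$ such that $\Omega(u,r)$ is contained in
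$$
\{x\in U:\ |\ln\ell_i(x)-\ln\ell_i(\nabla\psi(u))|\le c_1r\ \text{ for all }i\}.
$$
This set is convex. Since $\nabla\phi=A^\top\ln\ell$, it lies in $\Omega(u,cr)$ for a constant $c$ independent of $u$ and $r$. ∎

On a curved domain, Lipschitz continuity can be lost altogether, and one pair of functions serves for all kernels.

**Theorem 5.3 (loss of Lipschitz continuity).** *Suppose that, for some two-dimensional affine plane $\Pi$, the extreme points of $C\cap\Pi$ have positive one-dimensional Hausdorff measure. Then there are convex Lipschitz functions $f_1,f_2$ and a compact set $Q\subseteq C$ such that, for every kernel $\phi$ with domain $C$ and every $\lambda>0$, the average $\mathcal P^\phi_\lambda(f_1,f_2,\frac12)$ is not Lipschitz on $Q$. If $C$ is strictly convex, then $f_1,f_2$ can be chosen linear.*

*Proof.* Let $\Pi_0$ be the linear subspace parallel to $\Pi$. The relative boundary of $C\cap\Pi$ is locally the graph of a convex Lipschitz function. Using a countable cover, we find a basis $d_1,d_2$ of $\Pi_0$ and a boundary arc
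$$
\gamma(\tau)=o+\tau d_1+b(\tau)d_2,\qquad|\tau|\le2,
$$
with the following properties:

- $b$ is convex, with Lipschitz constant $K$;
- $Q:=\{\gamma(\tau)+yd_2:\ |\tau|\le2,\ 0\le y\le1\}$ is contained in $C$;
- the set $T$ of $\tau\in[-1,1]$ for which $\gamma(\tau)$ is extreme in $C\cap\Pi$ has positive measure.

Let $\ell$ be linear with $\ell(d_1)=1$ and $\ell(d_2)=0$. For $\tau\in T$, the linear subspace
$$
W_\tau:=\{k:\ \gamma(\tau)\pm\epsilon k\in C\text{ for some }\epsilon>0\}
$$
meets $\Pi_0$ only at $0$. Hence $|\ell|\le N\operatorname{dist}(\cdot,\Pi_0)$ on $W_\tau$ for some integer $N\ge0$. Fix an $N$ that works on a set $T_N\subseteq T$ of positive outer measure. If $C$ is strictly convex, then $W_\tau=\{0\}$ and we take $N=0$. Define
$$
f_1:=\ell+N\operatorname{dist}(\cdot,\Pi),\qquad f_2:=-\ell+N\operatorname{dist}(\cdot,\Pi).
$$

Let $\phi$ be a kernel with domain $C$, and let $P=\mathcal P^\phi_\lambda(f_1,f_2,\frac12)$. For $x\in C\cap\Pi$, formula (1) reads
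$$
P(x)=\min_{x\pm k\in C}\big\{\ell(k)+N\operatorname{dist}(k,\Pi_0)+J(x,k)/\lambda\big\}.\tag{14}
$$
Thus $P\circ\gamma\ge0$ on $T_N$. Suppose that $P$ is Lipschitz on $Q$. The set $F=\operatorname{cl}T_N$ has positive measure $|F|$, and for some $M>0$,
$$
P(\gamma(\tau)+yd_2)\ge-My\qquad(\tau\in F,\ 0\le y\le1).\tag{15}
$$

Put $\varepsilon=1/(2M)$ and let $h>0$ be small. For $|\tau|\le1$, consider the chord with endpoints $\gamma(\tau\pm h)+\varepsilon hd_2$. Its midpoint is
$$
x_\tau=\gamma(\tau)+(\varepsilon h+\beta(\tau))d_2,\qquad\beta(\tau):=\tfrac12b(\tau+h)+\tfrac12b(\tau-h)-b(\tau)\in[0,Kh].
$$
Write the endpoints as $x_\tau\pm k_\tau$, with $k_\tau\in\Pi_0$ and $\ell(k_\tau)=-h$. Combining (14) and (15) gives
$$
\frac h2\le M\beta(\tau)+\frac1\lambda J(x_\tau,k_\tau)\qquad(\tau\in F).\tag{16}
$$

We show that the right side has integral $o(h)$. For a continuous function $g$ on $[-2,2]$, cancellation gives
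$$
\int_{-1}^1\Big(\tfrac12g(\tau+h)+\tfrac12g(\tau-h)-g(\tau)\Big)d\tau\le h\sup_{|\tau-\tau'|\le h}|g(\tau)-g(\tau')|.\tag{17}
$$
In particular, $\int_{-1}^1\beta\le Kh^2$.

Let $\omega$ be the modulus of continuity of $\Phi(\tau,y):=\phi(\gamma(\tau)+yd_2)$ on $[-2,2]\times[0,1]$. Since $\Phi$ is convex in $y$, comparison with its slope over $[0,\varepsilon h]$ gives
$$
\phi(x_\tau)\ge\Phi(\tau,\varepsilon h)-\beta(\tau)\frac{\omega(\varepsilon h)}{\varepsilon h}.
$$
Applying (17) to $g=\Phi(\cdot,\varepsilon h)$, we obtain
$$
\int_{-1}^1J(x_\tau,k_\tau)\,d\tau\le h\,\omega(h)+\frac{Kh}{\varepsilon}\,\omega(\varepsilon h)=o(h).
$$
Both $\beta$ and $J$ are nonnegative. Integrating (16) over $F$ therefore gives $|F|\,h/2\le o(h)$, which is absurd. ∎

**Corollary 5.4.** *If $C$ is semialgebraic, the following are equivalent:*

(i) *$C$ is a polyhedron.*

(ii) *Some kernel with domain $C$ preserves Lipschitz constants up to a factor.*

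(iii) *For some kernel with domain $C$, all averages of convex Lipschitz functions are locally Lipschitz on $C$.*

*If they fail, then the conclusion of Theorem 5.3 holds.*

*Proof.* Theorem 5.2 gives (i)⇒(ii), and (ii)⇒(iii) is clear. It remains to verify the hypothesis of Theorem 5.3 when $C$ is not a polyhedron.

The boundary of $C$ is a finite union of connected analytic submanifolds [7, Section 2.9]. Those of dimension $n-1$ are relatively open in the boundary, and their union is dense in it. If all of them had zero second fundamental form, finitely many supporting hyperplanes would cover the boundary, and $C$ would be a polyhedron.

So at some point $y$ of one of these hypersurfaces, some tangent vector $e$ has nonzero normal curvature. The plane $\Pi$ through $y$, $y+e$ and a point of $U$ cuts the boundary near $y$ in an arc of nonzero curvature. All points of this arc are extreme in $C\cap\Pi$. ∎

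**Example 5.5.** On a Euclidean ball of dimension at least two, there are two linear functions whose average is not Lipschitz for any kernel. On the positive semidefinite cone of order at least two, there are two convex Lipschitz functions with the same defect. In particular, the von Neumann entropy $\operatorname{tr}(X\ln X)$ does not preserve Lipschitz continuity, although its restriction to diagonal matrices preserves $\ell^1$ Lipschitz constants exactly.

**Remark 5.6.** Theorem 5.3 uses the continuity of $\phi$ up to the boundary required in A3, so it says nothing about barrier functions. We also do not decide whether Corollary 5.4(iii) can hold on a compact polygon with infinitely many sides. By Theorem 5.2, condition (ii) cannot.
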